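# Tie persistence and the detectability transition in structural balance dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many ties of a signed network keep their sign throughout its evolution under the structural balance model $d\mathbf Y/dt=\mathbf Y^2$. The initial network is drawn from a stochastic block model with two equal communities, fixed tie densities, and signal strengths at most a constant multiple of the detectability threshold. When neither signal has passed the upper edge of the noise band, we prove that in a network of $N$ nodes the persistent fraction is $N^{-1/16+o(1)}$ with high probability, and that a typical tie reverses $(1+o(1))\ln N/(6\pi)$ times. Past the detectability or sociality transition, for fixed and unequal signal strengths, the fraction has a positive limit, which vanishes at the transition with critical exponent $3/16$. We also find the persistence exponent throughout the crossover between these regimes. The results follow the ties all the way to the blow-up time.

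## I. INTRODUCTION

A signed network records both friendly and hostile relationships. Structural balance theory holds that these relationships adjust until the nodes form either a single friendly group or two opposed factions; Ref. [1] is a recent review. Kułakowski, Gawroński, and Gronek [2] proposed a continuous time model of the adjustment. Marvel *et al.* [3] solved its simplest version, $d\mathbf Y/dt=\mathbf Y^2$, and showed that the leading eigenvector of the initial network selects the factions. Morrison and Gabbay [4] started the model from a signed stochastic block model. They found that the outcome changes at two spectral transitions, where the eigenvalue carrying either the community structure or the average tie value rises out of the noise band.

These results concern where the network ends up. In this paper we ask what happens to its relationships along the way. How many friendships and enmities are never interrupted, and how often does a typical pair switch between the two? The corresponding question for spins in a coarsening magnet is the persistence problem, whose exponents are rarely known exactly [5]. To our knowledge it has not been posed for this model.

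We show that the persistent fraction is an order parameter for the transitions of Ref. [4]. For fixed tie densities and signals at most of the order of the threshold (Sec. II), it is $N^{-1/16+o(1)}$ up to and including the transitions. Beyond them, for unequal signals, its limit rises with exponent $3/16$. We also obtain the typical number of reversals (Sec. III).

Two lines of earlier work come closest. Pizzo, Renfrew, and Soshnikov [6] found the limit law of the resolvent entries of a Wigner matrix at a fixed distance from the spectrum. For equal variances and no signal, this describes a tie at any fixed fraction of the blow-up time. The number $3/16$ comes from random polynomials. Dembo *et al.* [7] expressed the probability of having no real zero through a Gaussian persistence exponent, which was computed by Poplavskyi and Schehr [8] and by FitzGerald, Tribe, and Zaboronski [9]. We use the theorem of Ref. [9] as an input. A different link between random matrices and persistence, involving the signs of a vector under repeated multiplication, was found by Dessertaine and Bouchaud [10].

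A limit law does not determine the persistent fraction, because persistence is a rare event. Moreover, the last stage of the evolution is governed by individual eigenvalues at the band edge, which all ties share. We reduce each tie to a linear function of one row of the adjacency matrix (Sec. IV). We then show that surviving the last stage costs only a factor $N^{o(1)}$, and that the resulting exponent holds in a typical network (Sec. V). Section VI counts reversals and Sec. VII discusses the results. The random matrix and Gaussian estimates are proved in Apps. A and B.

## II. GENERATING AND EVOLVING THE NETWORK

In this section we describe the model, following the notation of Ref. [4], and introduce the random series that governs a single tie.

### A. Stochastic block model

The nodes form two groups of size $N/2$, labeled by $s_i=\pm1$. The adjacency matrix $\mathbf A$ is symmetric, with independent entries in $\{1,-1,0\}$ for $i\le j$. An ingroup entry is nonzero with probability $d_{in}$ and is then positive with probability $p^+_{in}$. Outgroup entries have parameters $d_{out}$ and $p^+_{out}$. We write the ingroup and outgroup means as $\mu\pm\nu$ and the corresponding variances as $\sigma^2(1\pm\eta)$.

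With the homogeneous and contrast vectors $\mathbf u_H=N^{-1/2}(1,\dots,1)^T$ and $\mathbf u_C=N^{-1/2}(s_1,\dots,s_N)^T$, the normalized matrix is

$$
\mathbf H=\frac{\mathbf A}{\sigma\sqrt N}=\mathbf W+\theta_H\mathbf u_H\mathbf u_H^T+\theta_C\mathbf u_C\mathbf u_C^T,\qquad \theta_H=\frac{\mu\sqrt N}{\sigma},\quad \theta_C=\frac{\nu\sqrt N}{\sigma}. \tag{1}
$$

The noise $W_{ij}$ has mean zero and variance $(1+\eta s_is_j)/N$. The assortative (detectability) and prosocial (sociality) transitions of Ref. [4] lie at $\theta_C=1$ and $\theta_H=1$. We set $\theta=\max(\theta_H,\theta_C)$.

*Throughout the paper, $d_{in},d_{out}\in(0,1]$ are fixed, while $\theta_H$ and $\theta_C$ may depend on $N$ but remain bounded.* Hence $\sigma^2\to d=(d_{in}+d_{out})/2$ and $\eta\to(d_{in}-d_{out})/(d_{in}+d_{out})\in(-1,1)$.

### B. Structural balance dynamics

The network evolves by

$$
\frac{d\mathbf Y}{dt}=\mathbf Y^2,\qquad \mathbf Y(0)=\mathbf A. \tag{2}
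$$

The solution is $\mathbf A(1-t\mathbf A)^{-1}$ [3]. In terms of the resolvent $\mathbf R(z)=(z-\mathbf H)^{-1}$,

$$
Y_{ij}(t)=\sigma\sqrt N\,z^2R_{ij}(z),\qquad z=\frac1{\sigma\sqrt N\,t},\quad i\ne j. \tag{3}
$$

As $t$ runs from $0$ to the blow-up time $t^*$, the variable $z$ descends from infinity to the largest eigenvalue $\lambda_1$ of $\mathbf H$.

A *tie* is a pair $i\ne j$ with $A_{ij}\neq0$. It is *persistent* if $A_{ij}Y_{ij}(t)>0$ for all $0\le t<t^*$. We write $P_N$ for the fraction of ties that are persistent and $n_{ij}$ for the number of sign changes of $Y_{ij}$.

### C. Limiting series

For $z>2$, let $m(z)=(z-\sqrt{z^2-4})/2\in(0,1)$, so that $z=m+1/m$. With independent standard normal variables $g_k$, define

$$
\varphi_\pm(m)=\sum_{k\ge1}\sqrt{1\pm\eta^{k+1}}\;g_km^k. \tag{4}
$$

The covariance of $\varphi_\pm(m)$ and $\varphi_\pm(m')$ is $C_\pm(mm')$, where

$$
C_\pm(p)=\frac p{1-p}\pm\frac{\eta^2p}{1-\eta p}\ \ge\ (1-\eta^2)\frac p{1-p}. \tag{5}
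$$

The upper sign will apply to ingroup ties and the lower sign to outgroup ties. We omit it when the tie is understood.

## III. PERSISTENCE REGIMES

We now state the three results. They involve the distance beyond the transition, cut off at the width of the critical window:

$$
\delta=\max\left(\theta-1,\ N^{-1/3}\right). \tag{6}
$$

### A. Persistent fraction

*Under the assumptions of Sec. II A,*

$$
P_N=\delta^{3/16}N^{o(1)}, \tag{7}
$$

*where the $o(1)$ tends to zero in probability.*

In particular, $P_N=N^{-1/16+o(1)}$ for $\theta\le1$. This includes both transition lines and the point where they meet. For $\theta=1+N^{-\beta}$ with $\beta>0$, the exponent is $\min(3\beta,1)/16$.

A comparison of initial and final signs would not reveal this behavior. Every vector $\mathbf e$ with entries $\pm1$ satisfies $|\mathbf e^T\mathbf A\mathbf e|\le N\|\mathbf A\|=O(N^{3/2})$. On both sides of the transitions, therefore, every balanced state agrees with a fraction $1/2+O(N^{-1/2})$ of the initial ties.

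### B. Critical behavior

*If $\theta_H$ and $\theta_C$ converge to distinct limits, the larger of which is $\theta>1$, then $P_N$ converges in probability to*

$$
P_\infty(\theta)=\sum_\pm\frac{1\pm\eta}4\;\mathbb P\left[d^{-1/2}+\varphi_\pm(m)>0\ \text{ for }0\le m\le1/\theta\right], \tag{8}
$$

*with $\eta$ at its limiting value. Moreover,*

$$
c\,(1-1/\theta)^{3/16}\le P_\infty(\theta)\le C\,(1-1/\theta)^{3/16}, \tag{9}
$$

*with positive constants that depend only on the tie densities.*

### C. Number of reversals

*Under the assumptions of Sec. II A, and conditionally on $A_{ij}\ne0$,*

$$
n_{ij}=\frac1{2\pi}\ln\frac1\delta+o(\ln N) \tag{10}
$$

*in probability.* For $\theta\le1$, all but a vanishing fraction of the ties thus reverse $(1+o(1))\ln N/(6\pi)$ times.

## IV. REDUCTION TO A SINGLE ROW

This section expresses a tie through one row of $\mathbf H$ and collects the estimates that we need.

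### A. Scales and conventions

We fix a small $\varepsilon\le10^{-3}$, which is sent to zero after $N\to\infty$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants. We write $U\prec V$, or $U=O_\prec(V)$, if $\mathbb P(|U|>N^\rho V)=O(N^{-D})$ for all $\rho,D>0$. Events whose probability is $O(N^{-D})$ for every $D$ are discarded without comment, also when we condition.

The location of $\lambda_1$ and the scale of its fluctuations are

$$
z_*=2+\frac{\delta^2}{1+\delta},\qquad \ell=\sqrt{\delta/N}. \tag{11}
$$

Note that $m(z_*)=1/(1+\delta)$ and $N^{-2/3}\le\ell\le\delta^2$.

### B. Deleting nodes

Let $I$ be either a pair of nodes or a set of $M\le N^{1/10}$ nodes divided equally between the groups. Deleting $I$ leaves a matrix $\mathbf H'$ with eigenvalues $\omega_1\ge\omega_2\ge\cdots$, orthonormal eigenvectors $\mathbf v_b$, and resolvent $\mathbf G(z)=(z-\mathbf H')^{-1}$. Interlacing gives $\omega_1\le\lambda_1$. We put

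$$
\operatorname{tr}=N^{-1}\operatorname{Tr},\qquad \kappa(z)=z-\omega_1,\qquad \Psi(z)^2=1+\operatorname{tr}\mathbf G(z)^2 .
$$

For $i\in I$, let $\mathbf h_i$ be column $i$ of $\mathbf H$, restricted to the remaining nodes. These columns are independent of each other and of $\mathbf H'$. The vector $\sqrt N\mathbf h_i$ has bounded independent entries, a mean of norm $O(1)$, and covariance $\mathbf D_i=1+\eta s_i\mathbf K$, where $\mathbf K=\operatorname{diag}(s_k)$. For distinct $i,j\in I$, define

$$
f(z)=a+\mathbf x\cdot\mathbf y(z),\qquad a=A_{ij}/\sigma,\quad \mathbf x=\sqrt N\mathbf h_i,\quad \mathbf y(z)=\mathbf G(z)\mathbf h_j. \tag{12}
$$

If $I=\{i,j\}$ and $z>\lambda_1$, the Schur complement formula gives $R_{ij}$ as $f/\sqrt N$ divided by the determinant of a positive definite $2\times2$ matrix. In that case $f$ has exactly the sign of the tie.

For $\mathbf v$ and $\mathbf S$ independent of the columns, the large deviation bounds of Ref. [11], Lemma 3.1, give

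$$
\mathbf v\cdot\mathbf h_i\prec\frac{|\mathbf v|}{\sqrt N},\qquad |\mathbf h_i^T\mathbf S\mathbf h_j|+|\mathbf h_i^T\mathbf S\mathbf h_i-\operatorname{tr}\mathbf D_i\mathbf S|\prec\frac{\|\mathbf S\|_F}N. \tag{13}
$$

The means of the columns have norm $O(N^{-1/2})$, so their contributions obey the same bounds.

### C. Spectral estimates

We divide the evolution at the points

$$
z_+=z_*+N^{\varepsilon}\ell,\qquad z_-=\omega_1+N^{-3\varepsilon}\ell. \tag{14}
$$

The *early stage* is $z\ge z_+$, the *late stage* is $z_-\le z\le z_+$, and the *final stage* is $\lambda_1<z\le z_-$. Let $\bar m(z)=m(\max(z,z_+))$. Equations (15)–(19) are proved in App. A.

The leading eigenvalues satisfy

$$
|\lambda_1-z_*|+|\omega_1-z_*|\prec\ell. \tag{15}
$$

With probability tending to one, there is an $r\le7$ such that

$$
\omega_1-\omega_r\le6N^{-\varepsilon}\ell,\qquad \omega_r-\omega_{r+1}\ge N^{-\varepsilon}\ell. \tag{16}
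$$

We take the least such $r$ and work on this event whenever $r$ appears. Simultaneously for $z\ge z_+$, $w\ge z_-$, and $b\le r$,

$$
\Psi(z)^2=\frac{1+o(1)}{1-m(z)^2},\qquad \frac{\|\mathbf G(z)\|}{\sqrt N}\lesssim N^{-3\varepsilon/4}\Psi(z), \tag{17}
$$

$$
\mathbf h_i^T\mathbf G(w)\mathbf h_i-\bar m(w)\prec N^{-1/5},\qquad \|\mathbf y(w)\|_\infty\prec\frac{\Psi(w)}{\sqrt N},\qquad \|\mathbf v_b\|_\infty\prec\frac{N^{\varepsilon}}{\sqrt N}, \tag{18}
$$

$$
\mathbf y(z)^T\mathbf D_i\mathbf y(w)=C\big(\bar m(z)\bar m(w)\big)+\vartheta+O_\prec\big(N^{-3\varepsilon/4}\Psi(z)\Psi(w)\big). \tag{19}
$$

Here $\vartheta=\vartheta(z,w)\ge0$, and $\vartheta=0$ for $w\ge z_+$.

We record two consequences. First, $\delta\lesssim1-m(z_+)\lesssim N^{\varepsilon/2}\delta$. Second, $\kappa(w)\mathbf G(w)$ increases with $w$, so for $\omega_1<w\le z_+$,

$$
\Psi(w)\lesssim\frac{N^\varepsilon\ell}{\kappa(w)}\Psi(z_+),\qquad N^{-\varepsilon/4}\delta^{-1/2}\lesssim\Psi(z_+)\lesssim\delta^{-1/2}. \tag{20}
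$$

In particular, $\Psi(w)\le N^{1/5}$ for $w\ge z_-$.

### D. Gaussian replacement

Choose a grid in $[z_-,N]$ that contains both endpoints and $z_+$, with spacing at most $N^{-\varepsilon/10}$ in $\ln\kappa$ and with $O(N^{\varepsilon/10}\ln N)$ points. Let $\Delta=N^{-\varepsilon/20}$.

Equation (13) gives $\kappa f'\prec\Psi$ for $z\ge z_-$, and $f-a\prec1/N$ for $z\ge N$. Also $\kappa|\Psi'|\le\Psi$. Hence $f/\Psi$ is within $o(\Delta)$ of its value at the nearest grid point. The same holds for $[a+\varphi(m(z))]/\Psi$ in the early stage, since by (5) the standard deviation of $\kappa\,d\varphi/dz$ is $O(\Psi)$ there.

Now condition on $\mathbf H'$, $\mathbf h_j$, and $a$. Let $\mathbf X=\bar{\mathbf x}+\mathbf g$ be Gaussian, with the mean $\bar{\mathbf x}$ and covariance $\mathbf D_i$ of $\mathbf x$. Consider at most $N$ inequalities $\mathbf x\cdot\mathbf z_k\ge c_k$ with $\|\mathbf z_k\|_\infty\le N^{-1/2+2\varepsilon}$. In the probability that they all hold, *$\mathbf x$ and $\mathbf X$ can be exchanged at the cost of moving the thresholds by $N^{-\varepsilon}$ and adding an error $N^{-1/3}$.*

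This is Lindeberg's argument with a soft minimum [12]. Approximate $\min_k(\mathbf x\cdot\mathbf z_k-c_k)$ by $-\beta^{-1}\ln\sum_ke^{-\beta(\mathbf x\cdot\mathbf z_k-c_k)}$ with $\beta=4N^\varepsilon\ln N$, and compose with a smooth step of width $N^{-\varepsilon}/2$. Exchanging one coordinate at a time gives a total error $O(N\beta^3N^{-3/2+6\varepsilon})=o(N^{-1/3})$. Since $\delta^{3/16}\ge N^{-1/16}$, this error is negligible below.

## V. CALCULATION OF THE PERSISTENT FRACTION

We treat the three stages in turn and then average over ties. The early stage produces the exponent.

### A. Early stage

Let $a=1/\sigma$. Negative ties are treated by replacing $\mathbf x$ with $-\mathbf x$. We claim that for every fixed real $c$, conditionally on $\mathbf H'$ and $\mathbf h_j$,

$$
\mathbb P\left[f\ge c\Delta\Psi\text{ at all grid points }z\ge z_+\right]\asymp\big(1-m(z_+)\big)^{3/16}, \tag{21}
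$$

and that the same holds with $\mathbf X$ in place of $\mathbf x$.

By Sec. IV D it suffices to treat $\mathbf X$. Its mean is negligible, because (13) and (17) give $\bar{\mathbf x}\cdot\mathbf y(z)\prec N^{-3\varepsilon/4}\Psi(z)$. By (19), the covariance matrices of $\mathbf g\cdot\mathbf y/\Psi$ and $\varphi(m(z))/\Psi$ on the grid differ by at most $N^{-\varepsilon/2}$ in each entry. They therefore differ by at most $N^{-\varepsilon/3}$ in norm, and their square roots by at most $N^{-\varepsilon/6}$.

Applying both square roots to one standard normal vector couples the two families to within $O_\prec(N^{-\varepsilon/6})=o(\Delta)$. The claim is now reduced to the corresponding statement for $a+\varphi$ on $[0,m(z_+)]$, which is proved in App. B.

Take $I=\{i,j\}$ and $c=0$. Since $\lambda_1<z_+$, a tie is persistent with probability $O(N^{\varepsilon}\delta^{3/16})$. The number of ties is $(d/2+o(1))N^2$, so Markov's inequality gives the upper bound in (7).

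### B. Late stage

For $k\in I$, let $\boldsymbol\xi_k\in\mathbb R^r$ have components $\xi_{kb}=\sqrt N\,\mathbf v_b\cdot\mathbf h_k$. Put $\alpha=1/100$. For $q\le r$, let $E^q_{ij}$ be the event that

1. $A_{ij}=1$, and $f\ge\Delta\Psi$ at every grid point;
2. for $k=i,j$, we have $\xi_{kq}\ge1$ and $|\xi_{kb}|\le\alpha\xi_{kq}$ for all $b\ne q$.

The second condition aligns both nodes with the same edge mode, and will carry the tie through the final stage. We show that

$$
\mathbb P\left(E^q_{ij}\mid\mathbf H'\right)\ge p_0:=\delta^{3/16}N^{-C\varepsilon}, \tag{22}
$$

with $C$ independent of $\varepsilon$.

**The column $\mathbf h_j$.** We require $\xi_{jq}\in[1,2]$ and $\xi_{jb}\in[\alpha/2,\alpha]$ for $b\ne q$. By (18) and Gaussian replacement, this has probability bounded below. It implies $|\mathbf y(w)|\ge|\mathbf v_1\cdot\mathbf y(w)|\gtrsim N^{-1/2}\|\mathbf G(w)\|$. In the late stage $\operatorname{tr}\mathbf G^2\asymp\Psi^2$, so (13) gives

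$$
\Psi^2\prec|\mathbf y|^2+N^{-1/2}\|\mathbf G\|\Psi\lesssim|\mathbf y|^2+|\mathbf y|\Psi .
$$

Thus $\Psi\prec|\mathbf y|$ there. We fix such an $\mathbf h_j$.

**A shift of small norm.** Let $\mathbf e(s)=\mathbf y/|\mathbf y|$, as a function of $s=\ln\kappa$. The late stage is an $s$ interval of length $L\le4\varepsilon\ln N+1$. The spectral decomposition of $\mathbf G$ shows that

$$
|\mathbf e'(s)|\le1,\qquad \mathbf e(s)\cdot\mathbf e(s')\ge0,\qquad \mathbf v_q\cdot\mathbf e(s)\ge0 .
$$

The first bound implies $\mathbf e(s)\cdot\mathbf e(s')\ge1/2$ for $|s-s'|\le1$.

Let $\mathbf e_0=\int\mathbf e\,d\pi$ be the point of least norm in the convex hull of this curve. Minimality gives $\mathbf e_0\cdot\mathbf e(s)\ge|\mathbf e_0|^2$ for all $s$. Divide the stage into at most $L+1$ intervals $J$ of length at most one. Then

$$
|\mathbf e_0|^2\ge\frac12\sum_J\pi(J)^2\ge\frac1{2(L+1)} .
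$$

The vector $\mathbf b=7\mathbf e_0/|\mathbf e_0|^2+C_1\sqrt{L+1}\,\mathbf v_q$ therefore has $|\mathbf b|^2\lesssim L+1$ and $\mathbf b\cdot\mathbf e(s)\ge7$.

Let $\mathcal S$ be the symmetric convex set on which $|\mathbf g\cdot\mathbf e(s)|\le6$ for all $s$ and $|\mathbf g\cdot\mathbf v_b|\le6$ for all $b\le r$. On each $J$ we have $\mathbb E\sup|\mathbf g\cdot\mathbf e|\le2\sqrt2$, because $\mathbf D_i\le2$ and $|\mathbf e'|\le1$. The constraint on $J$ thus has probability at least $1/2$, and so does the constraint on each $\mathbf v_b$. The Gaussian correlation inequality [13] states that symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. It gives $\mathbb P(\mathbf g\in\mathcal S)\ge2^{-(L+8)}$.

By the symmetry of $\mathcal S$ and Jensen's inequality,

$$
\mathbb P(\mathbf X\in\mathbf b+\mathcal S)\ge e^{-(\mathbf b-\bar{\mathbf x})^T\mathbf D_i^{-1}(\mathbf b-\bar{\mathbf x})/2}\,\mathbb P(\mathbf g\in\mathcal S)\ge e^{-C(L+1)} .
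$$

Shifting a symmetric event in this way is a standard device in Gaussian persistence; see, for example, Ref. [14]. If the constant $C_1$ is large, the shifted event implies

$$
\frac{\mathbf X\cdot\mathbf y(w)}{\Psi(w)}\ge\frac{|\mathbf y(w)|}{\Psi(w)}\ge4\Delta,\qquad \mathbf X\cdot\mathbf v_q\ge2,\qquad \mathbf X\cdot(\alpha\mathbf v_q\pm\mathbf v_b)\ge1 \tag{23}
$$

for all late $w$ and all $b\ne q$.

**Joining the stages.** The covariance between an early variable $\mathbf X\cdot\mathbf y(z)/\Psi(z)$ and any variable in (23) is at least $-N^{-\varepsilon/2}$. This follows from (19), and from the bound $\mathbf v_b^T\mathbf D_i\mathbf y(z)\prec N^{-1/2}\|\mathbf G(z)\|$ together with (17).

Add to every variable the same independent normal variable of variance $N^{-\varepsilon/2}$. This moves each by $o(\Delta)$ and makes all the cross covariances nonnegative. By Slepian's inequality, the probability that both families exceed their thresholds is then at least the product of the two separate probabilities. We use (21) with $c=4$ and return from $\mathbf X$ to $\mathbf x$. This proves (22).

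### C. Final stage

We next show that there is an index $q$, *the same for all pairs in $I$*, for which $E^q_{ij}$ implies persistence in the full network.

Let $\mathbf U$ either be empty or have columns $\mathbf v_1,\dots,\mathbf v_r$. We consider $z\ge z_-$ in the first case and $z\ge\omega_1$ in the second. Let $\mathbf G^\circ$ be $\mathbf G$ with the modes in $\mathbf U$ removed, and define $f^\circ$ and $\Psi^\circ$ from it. In the second case, (16) and (20) give

$$
\Psi^\circ(z)\le2\Psi(\omega_1+N^{-\varepsilon}\ell)\lesssim N^{2\varepsilon}\delta^{-1/2}. \tag{24}
$$

In both cases $MN^{-1/2}\Psi^\circ\le N^{-1/5}$.

Let $\mathbf B$ have columns $\mathbf h_k$, $k\in I$, and put

$$
\mathbf F=\mathbf H_{II}+\mathbf B^T\mathbf G^\circ\mathbf B,\qquad \mathbf T=(z-\mathbf F)^{-1},\qquad \boldsymbol\Xi=\mathbf B^T\mathbf U .
$$

We have $z-F_{kk}\ge1/2$. For $z\ge z_-$ this follows from (18), since $\mathbf G^\circ\le\mathbf G$ and $z\ge2-o(1)$. Between $z_-$ and $\omega_1$, the entry $F_{kk}$ changes by only $O_\prec(N^{-3\varepsilon}\ell\,\Psi^\circ(\omega_1)^2)=o(1)$.

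The off-diagonal part $\mathbf O$ of $\mathbf F$ has entries $O_\prec(N^{-1/2}\Psi^\circ)$ by (13), so $\|\mathbf T\|\le3$. With $t_k=1/(z-F_{kk})$ and $\mathbf t=\operatorname{diag}(t_k)$, we have

$$
\mathbf T=\mathbf t+\mathbf t\mathbf O\mathbf T=\mathbf t+\mathbf t\mathbf O\mathbf t+\mathbf t\mathbf O\mathbf T\mathbf O\mathbf t .
$$

For $z>\lambda_1$, block inversion gives $\mathbf R_{II}=\mathbf T+\mathbf T\boldsymbol\Xi\mathbf Q\boldsymbol\Xi^T\mathbf T$. Here $\mathbf Q=\mathbf U^T\mathbf R\mathbf U$, with $\mathbf U$ extended by zeros on $I$. Since $\xi_{kb}\prec1$, substitution yields

$$
\frac{\sqrt N R_{ij}(z)}{t_it_j}=f^\circ(z)+O_\prec(N^{-1/5}\Psi^\circ)+\frac{(\boldsymbol\xi_i+o(1))^T\mathbf Q(z)(\boldsymbol\xi_j+o(1))}{\sqrt N}. \tag{25}
$$

With $\mathbf U$ empty, Eq. (25) and Sec. IV D show that $E^q_{ij}$ implies $R_{ij}>0$ for $z\ge z_-$.

Now let $\mathbf U$ have $r$ columns. Write a leading unit eigenvector of $\mathbf H$ as $(\mathbf u_I,\ \mathbf U\mathbf c+\mathbf u^\circ)$, with $\mathbf U^T\mathbf u^\circ=0$. The eigenvalue equation gives $\mathbf u^\circ=\mathbf G^\circ\mathbf B\mathbf u_I$ and $\mathbf u_I=\mathbf T\boldsymbol\Xi\mathbf c$, evaluated at $\lambda_1$. Hence $|\mathbf u_I|\prec\sqrt{M/N}$ and $|\mathbf u^\circ|\prec MN^{-1/2}\Psi^\circ$. It follows that $|\mathbf c|\to1$, so that $c_q^2\ge1/8$ for some $q\le r$. For this $q$,

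$$
Q_{qq}(z)\ge\frac1{8(z-\lambda_1)},\qquad \|\mathbf Q(z)\|\le\frac1{z-\lambda_1}. \tag{26}
$$

On $E^q_{ij}$, each of the vectors $(\boldsymbol\xi_k+o(1))/\xi_{kq}$, $k=i,j$, lies within $3\alpha$ of the $q$th coordinate vector. For $\lambda_1<z\le z_-$, the last term of (25) is therefore at least

$$
\frac{1/8-6\alpha-9\alpha^2}{\sqrt N\,(z-\lambda_1)}\gtrsim\frac{N^{3\varepsilon}}{\sqrt N\,\ell}=N^{3\varepsilon}\delta^{-1/2}.
$$

By (13) and (24), the other terms are $O_\prec(N^{2\varepsilon}\delta^{-1/2})$. The tie thus stays positive until blow-up.

### D. Averaging over ties

Take $M\asymp N^{1/10}$ and divide $I$ into $M/2$ disjoint outgroup pairs. Given $\mathbf H'$, and for each fixed $q$, the events $E^q_{ij}$ of these pairs are independent. For small $\varepsilon$ we have $Mp_0\to\infty$, because $1/10>1/16$. By Chebyshev's inequality, with probability tending to one, at least a fraction $p_0/2$ of these events occur for every $q\le r$. By Sec. V C, at least that fraction of the pairs are persistent ties.

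The law of $\mathbf A$ is invariant under relabeling within groups, so we may choose the disjoint pairs uniformly at random. Let $\rho$ be the fraction of all outgroup pairs that are persistent ties. Given $\mathbf A$, the sampled fraction has mean $\rho$. If $\rho\le p_0/4$, it falls below $p_0/2$ with conditional probability at least $1/2$. Consequently $\mathbb P(\rho\le p_0/4)\to0$. Since $P_N\ge\rho/2$, letting $\varepsilon\to0$ completes the proof of (7).

### E. Beyond the transitions

Assume now the hypotheses of Sec. III B. Then $\omega_1-\omega_2$ is bounded below (App. A 1), so $r=1$ and $\Psi^\circ=O(1)$.

The function $f^\circ$ is analytic, with bounded second moments, on a fixed neighborhood of $[z_*,\infty]$. At each fixed $z>z_*$ it differs from $f$ by $O_\prec(N^{-1/2})$. Given $\mathbf H'$, $\mathbf h_j$, and $a$, Eqs. (18) and (19) and the central limit theorem therefore show that $f^\circ$ converges in law, in the uniform norm, to $a+\varphi(m(z))$. It is asymptotically independent of $\xi_i$, because $\mathbf v_1^T\mathbf D_i\mathbf y(z)\prec N^{-1/2}$. Given $\mathbf H'$, the variables $\xi_i$ and $\xi_j$ are asymptotically normal with variances bounded below.

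The last term of (25) is negligible at each fixed $z>z_*$. By (26), it has the sign of $\xi_i\xi_j$ throughout and diverges as $z\downarrow\lambda_1$. Almost surely $a+\varphi$ has no double zero (Bulinskaya's lemma) and does not vanish at $1/\theta$. Up to an event of probability $o(1)$, persistence is thus equivalent to

$$
af^\circ>0\ \text{ on }[\omega_1,\infty]\qquad\text{and}\qquad a\,\xi_i\xi_j>0. \tag{27}
$$

The sign of $a$ is asymptotically uniform and is independent of $\xi_i\xi_j$, and $\varphi$ is symmetric in law. Given $\mathbf H'$ and $a\ne0$, the probability of (27) therefore tends to one half of the probability appearing in (8).

The events (27) for disjoint pairs are independent given $\mathbf H'$. In a sample of ingroup pairs, or of outgroup pairs, the persistent fraction hence converges in $L^1$ to a constant. So does its conditional mean given $\mathbf A$, which is the corresponding fraction in the whole network. Ingroup and outgroup ties make up fractions $(1\pm\eta)/2+o(1)$ of all ties, and (8) follows. Equation (9) follows from (B1).

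## VI. CALCULATION OF THE NUMBER OF REVERSALS

To prove (10), we take $I=\{i,j\}$, condition on $\mathbf H'$, $\mathbf h_j$, and $a\neq0$, and count the zeros of $f$.

### A. Local bound

Let $z_0$ be a large constant. On $[z_+,z_0]$, Eqs. (5) and (19) give $|\mathbf y|\asymp\Psi$. Since $|\mathbf y(z)|$ decreases with $z$, Eqs. (18) and (20) then give $|\mathbf y|\gtrsim1$ and $\|\mathbf y\|_\infty\le N^{-1/3}|\mathbf y|$ on all of $[z_-,z_0]$. There the Berry–Esseen theorem yields

$$
\mathbb P\big(|f(z)|\le u|\mathbf y(z)|\big)\lesssim u+N^{-1/3}. \tag{28}
$$

Cover $[z_-,z_0]$ by $O(\ln N)$ complex disks of radius $\kappa(z)/4$, with centers $z$ evenly spaced in $\ln\kappa$. At a cost $o(1)$ in probability, we may assume that $|f|\ge N^{-1/3}|\mathbf y|$ at every center.

The $k$th Taylor coefficient of $\mathbf y$ at a center has norm at most $\kappa^{-k}|\mathbf y|$. The maximum of $|f|$ on the doubled disk therefore has mean square $O(|\mathbf y|^2)$. By Jensen's formula and (28), the number of zeros in each disk has uniformly exponential tails. In particular, an interval of length $O(\varepsilon\ln N)$ in $\ln\kappa$ contains $O(\varepsilon\ln N)$ zeros on average.

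### B. Scaling range

Consider the range $N^\varepsilon\delta^2\le z-z_*\le N^{-\varepsilon}$, which may be empty. In the variable $s=-\ln(z-2)$, it has length $2\ln(1/\delta)+O(\varepsilon\ln N)$. Here $1-m\sim e^{-s/2}$, and by (17) and (19) the covariance of $f/\Psi$ is

$$
\operatorname{sech}\big((s-s')/4\big)+o(1),
$$

uniformly in the range. The mean of $f/\Psi$ is $o(1)$.

By the central limit theorem and the bound on the disks, $f/\Psi$ converges in law in $C^1$ on each unit interval to the stationary Gaussian process with this covariance. On two intervals whose distance diverges, the limits are independent. The limit has only simple zeros, and Rice's formula gives their density as $1/(4\pi)$.

The exponential tails now show that the numbers of sign changes in the unit intervals have means $1/(4\pi)+o(1)$, bounded variances, and covariances that vanish at large separation. Their sum is therefore $(2\pi)^{-1}\ln(1/\delta)+O(\varepsilon\ln N)$ with probability tending to one.

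### C. Remaining ranges

On $z_+\le z\le z_*+N^{-\varepsilon}\delta^2$, the quantity $z-2$ varies by a relative amount $O(N^{-\varepsilon})$. Equations (19) and (13) then give $f(z)-f(z_+)\prec N^{-3\varepsilon/8}\Psi(z_+)$. By (28), this range contains no zero with probability tending to one.

The rest of $[z_-,z_0]$ has length $O(\varepsilon\ln N)$ in $\ln\kappa$ and is covered by Sec. VI A. For $z\ge z_0$, Jensen's formula in the variable $1/z$, with $f(\infty)=a$, gives $O(1)$ zeros on average.

For the final stage, consider $\tilde f(z)=f(z)\prod_{b\le r}(z-\omega_b)$. By (16), it is analytic on the disk of radius $N^{-\varepsilon}\ell/2$ about $z_-$. Write

$$
f=f^\circ+N^{-1/2}\sum_{b\le r}\frac{\xi_{ib}\xi_{jb}}{z-\omega_b}.
$$

Equations (13) and (24) give $\tilde f\prec N^{2\varepsilon}\ell^r\delta^{-1/2}$ on this disk. By (20) and (28), $|\tilde f(z_-)|\ge N^{-22\varepsilon}\ell^r\delta^{-1/2}$ with probability tending to one. Jensen's formula then bounds the number of zeros in $(\omega_1,z_-]$ by $O(\varepsilon\ln N)$.

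Adding the ranges, applying Markov's inequality, and letting $\varepsilon\to0$ proves (10).

## VII. DISCUSSION

The transitions of Ref. [4] change the history of the network as well as its outcome. When the factions grow out of noise, a tie responds to ever narrower groups of modes near the band edge. It passes through of order $\ln N$ scales and can reverse at each one. An outlying eigenvalue ends the evolution after of order $\ln(1/\delta)$ scales. The exponent $1/16$ is the product of the random polynomial exponent $3/16$ and the exponent $1/3$ of the critical window.

Unlike assortativity, the persistent fraction can be measured without knowing the identity of any node. At the accuracy of (7), it depends on the signals only through the larger one. It therefore treats the assortative and prosocial transitions alike, and it is insensitive to the disassortative and antisocial transitions. Unequal tie densities enter the limit (8) but leave the exponents unchanged. Within the model, a division that grows out of detectable identities preserves a finite share of the original relationships without interruption, whereas one that grows out of noise preserves almost none.

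Several questions remain. We have not determined the factor $N^{o(1)}$ in (7). Since $N^{-1/16}$ varies slowly, this factor will matter at the sizes usually simulated. Equation (8) excludes the line $\theta_H=\theta_C>1$, where two outliers compete in the final stage, although (7) and (10) hold there.

Our proofs also require fixed densities. For small $d$, the term $d^{-1/2}$ in (8) protects a tie until $1-m$ is of order $d$. This suggests, but does not prove, that $P_N\approx(dN^{1/3})^{-3/16}$ below the transitions when $d\gg N^{-1/3}$. Finally, it would be interesting to know whether the exponents survive in models with bounded tie strengths.

## APPENDIX A: RANDOM MATRIX ESTIMATES

Here we prove (15)–(19). The matrix $\mathbf W$ is a generalized Wigner matrix: its variances are of order $1/N$ and sum to one in each row, and $\sqrt NW_{ij}$ is bounded. We use three published facts about such matrices.

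* *Rigidity* (Ref. [11], Eq. (2.33)). The $k$th eigenvalue differs from the corresponding semicircle quantile by $O_\prec(N^{-2/3}\min(k,N+1-k)^{-1/3})$. The eigenvalue counting function is thus within $O_\prec(1)$ of its semicircle value.
* *Isotropic law* (Ref. [11], Theorem 2.15). For deterministic unit vectors and bounded $z\ge2+N^{-2/3+\varepsilon}$, we have $\mathbf u^T[(z-\mathbf W)^{-1}-m(z)]\mathbf u'\prec N^{-1/2}(z-2)^{-1/4}$. For large $z$, the bound $N^{-1/2}$ follows from the complex version of the law and Cauchy's formula.
* *Edge universality* (Ref. [15], Theorem 2.7). On the scale $N^{-2/3}$, any fixed number of extreme eigenvalues have the same joint limit as in the Gaussian orthogonal ensemble. In that limit they are almost surely distinct.

If $I$ is divided equally between the groups, then $(1-M/N)^{-1/2}\mathbf H'$ is again of the form (1). The rescaling moves the signal strengths and $z_*$ by $O(N^{-9/10})=o(\ell)$. For $z\ge z_+$, it changes $z-2$ by a relative amount $o(N^{-1/5})$. These changes are absorbed in the errors below, and in this case $\mathbf W$ denotes the rescaled noise part of $\mathbf H'$. If $I$ is a pair, we compare $\mathbf H'$ with the original $\mathbf W$. In either case, interlacing gives

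$$
\lambda_{b+4}(\mathbf W)\le\omega_b\le\lambda_{b-2}(\mathbf W), \tag{A1}
$$

wherever the indices make sense.

### 1. Leading eigenvalues

We use the standard outlier argument [16]. Put $\mathbf V=[\mathbf u_H,\mathbf u_C]$. For $z>\lambda_1(\mathbf W)$, the number of eigenvalues of $\mathbf H$ above $z$ equals the number of eigenvalues of $\operatorname{diag}(\theta_H,\theta_C)\mathbf V^T(z-\mathbf W)^{-1}\mathbf V$ above one. By the isotropic law, the latter eigenvalues are $\theta_Hm(z)$ and $\theta_Cm(z)$, up to $O_\prec(N^{-1/2}(z-2)^{-1/4})$.

We have $\theta m(z_*)\le1$ and $m(z_*)-m(z_+)\gtrsim N^\varepsilon\ell(z_+-2)^{-1/2}$. Since $z_+-2\le2N^\varepsilon\delta^2$, this difference exceeds the error by a factor of order at least $N^{3\varepsilon/4}$. Thus $\lambda_1\le z_+$.

If $z_*-2\ge2N^\varepsilon\ell$, then $\theta=1+\delta$, and the same comparison gives $\lambda_1\ge z_*-N^\varepsilon\ell$. Otherwise, rigidity gives $\lambda_1\ge\lambda_3(\mathbf W)\ge z_*-3N^\varepsilon\ell$. As this holds for every $\varepsilon$, we obtain (15) for $\mathbf H$ and for equally divided deletions. A pair is contained in an equally divided set of four nodes, so interlacing covers that case too.

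Under the hypotheses of Sec. III B, the same count at a fixed $z$ slightly below $z_*$ finds exactly one eigenvalue. Hence $\omega_1-\omega_2\gtrsim1$ there.

For (16), it suffices to show that $\omega_1-\omega_8\ge7N^{-\varepsilon}\ell$. If $\delta\le N^{-1/3+\varepsilon}$, the right side is $o(N^{-2/3})$. The claim then follows from $\omega_1-\omega_8\ge\lambda_5(\mathbf W)-\lambda_6(\mathbf W)$ and edge universality. For larger $\delta$, Eqs. (15) and (A1) and rigidity give $\omega_1-\omega_8\gtrsim\delta^2\ge\ell$.

### 2. Traces

For $z\ge z_+$ we have $\kappa\asymp z-z_*$ and $z-2\asymp\delta^2+\kappa$. Therefore

$$
\frac{(z-2)^{1/4}}{\sqrt N\,\kappa}\lesssim\frac\ell\kappa+\Big(\frac\ell\kappa\Big)^{3/4}\lesssim N^{-3\varepsilon/4}. \tag{A2}
$$

For $z,w\ge z_+$, the function $x\mapsto1/[(z-x)(w-x)]$ is monotone below $z_+$. Its semicircle average is $[m(z)-m(w)]/(w-z)=p/(1-p)$, where $p=m(z)m(w)$. Integrating by parts, and using rigidity and (A1), we find

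$$
\operatorname{tr}\mathbf G(z)\mathbf G(w)=\frac p{1-p}\big(1+O(N^{-1/5})\big)+O_\prec\Big(\frac1{N\kappa(z)\kappa(w)}\Big). \tag{A3}
$$

Since $(1-m^2)^{-1/2}\asymp1+(z-2)^{-1/4}$, Eqs. (A2) and (A3) prove (17), and with it (20).

Next we show that for $w\ge z_-$,

$$
|\operatorname{tr}\mathbf G(w)-\bar m(w)|+|\operatorname{tr}\mathbf K\mathbf G(w)|\prec N^{-1/5}. \tag{A4}
$$

For $w\ge z_+$, the matrix $\mathbf G(w)$, padded with zeros if necessary, differs from $(w-\mathbf W)^{-1}$ by a matrix of bounded rank and norm $O(1/\ell)$. The isotropic law for coordinate vectors then gives (A4). For $w<z_+$, we have $0\le\mathbf G(w)-\mathbf G(z_+)\le(z_+-w)\mathbf G(w)^2$. By (20), the normalized trace of the last matrix is $O(N^{9\varepsilon}\ell/\delta)=O(N^{9\varepsilon-1/3})$, which suffices.

Equations (13) and (A4) give the first estimate in (18).

### 3. Covariance and delocalization

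Let $k\notin I$. Write $\mathbf G^{(k)}$ for the resolvent with $k$ also deleted, and $\mathbf h_k$ for the corresponding column. The difference $\mathbf G-\mathbf G^{(k)}$ has rank one and lies between $0$ and $\mathbf G$.

Here and elsewhere, we apply (13) on a fine deterministic net of spectral parameters at distance at least $1/N$ from the relevant poles. All quantities have polynomially bounded derivatives in $1/z$ there. The estimates thus hold simultaneously on the random ranges that we use.

The Schur formula, (13), and (A4) give $1/G_{kk}(w)=w-\bar m(w)+O_\prec(N^{-1/5})$. Hence $G_{kk}(w)=\bar m(w)+O_\prec(N^{-1/5})$ for $w\ge z_-$. For $\mathbf E=1$ or $\mathbf K$, we also have the identity

$$
[\mathbf G(z)\mathbf E\mathbf G(w)]_{kk}=G_{kk}(z)G_{kk}(w)\left[E_{kk}+\mathbf h_k^T\mathbf G^{(k)}(z)\mathbf E\mathbf G^{(k)}(w)\mathbf h_k\right]. \tag{A5}
$$

Taking $z=w$ and $\mathbf E=1$ shows that $[\mathbf G(w)^2]_{kk}\prec\Psi(w)^2$. Together with (13), this gives the second estimate in (18). The third follows from

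$$
v_{bk}^2\le(z_+-\omega_b)^2[\mathbf G(z_+)^2]_{kk}\prec N^{2\varepsilon}\ell^2/\delta=N^{2\varepsilon-1}.
$$

Now let $z\ge z_+$ and $w\ge z_-$. Write $\mathbf G=\mathbf G(z)$, $\tilde{\mathbf G}=\mathbf G(w)$, $p=\bar m(z)\bar m(w)$, and $\mathcal E=N^{-3\varepsilon/4}\Psi(z)\Psi(w)$. In (A5), the fluctuation of the quadratic form and the error from restoring node $k$ are both

$$
O_\prec\big(N^{-1}\|\mathbf G\|\,\|\tilde{\mathbf G}\|_F\big)=O_\prec(\mathcal E),
$$

by (17). Only one of the two parameters has to be in the early stage for this bound. We obtain

$$
[\mathbf G\mathbf E\tilde{\mathbf G}]_{kk}=p\left[E_{kk}+\operatorname{tr}\mathbf G\mathbf E\tilde{\mathbf G}+\eta s_k\operatorname{tr}\mathbf K\mathbf G\mathbf E\tilde{\mathbf G}\right]+O_\prec(\mathcal E).
$$

Multiply by $s_k/N$ and sum over $k$, using $\operatorname{tr}\mathbf K=O(1/N)$. This gives

$$
(1-\eta p)\operatorname{tr}\mathbf K\mathbf G\mathbf E\tilde{\mathbf G}=p\operatorname{tr}\mathbf K\mathbf E+O_\prec(\mathcal E).
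$$

The factor $1-\eta p$ is bounded below. Thus $\operatorname{tr}\mathbf K\mathbf G\tilde{\mathbf G}\prec\mathcal E$ and $\operatorname{tr}\mathbf K\mathbf G\mathbf K\tilde{\mathbf G}=p/(1-\eta p)+O_\prec(\mathcal E)$. A last application of (13) yields

$$
\mathbf y(z)^T\mathbf D_i\mathbf y(w)=\operatorname{tr}\mathbf D_j\mathbf G\mathbf D_i\tilde{\mathbf G}+O_\prec(\mathcal E)=\operatorname{tr}\mathbf G\tilde{\mathbf G}+\frac{s_is_j\eta^2p}{1-\eta p}+O_\prec(\mathcal E).
$$

With (A3), this is (19). For $w<z_+$, the extra term is $\vartheta=\operatorname{tr}\mathbf G(z)[\mathbf G(w)-\mathbf G(z_+)]\ge0$.

## APPENDIX B: PERSISTENCE OF THE GAUSSIAN SERIES

We show that

$$
\mathbb P\left[a+\varphi_\pm>0\text{ on }[0,m_0]\right]\asymp(1-m_0)^{3/16}, \tag{B1}
$$

uniformly for $0\le m_0<1$, for $a$ in a compact subset of $(0,\infty)$, and for $\eta$ in a compact subset of $(-1,1)$.

By Ref. [9], Sec. 3.1, the series $\sum_{k\ge0}g_km^k$ has no zero in $[-1+2u,1-2u]$ with probability $(c_0+o(1))u^{3/8}$ as $u\to0$, where $c_0>0$. In the variable $\tau=2\operatorname{artanh}m$, this series has correlation $e^{-\Lambda(\tau-\tau')}$, with $\Lambda(u)=\ln\cosh(u/2)$. The stationary Gaussian process with this correlation therefore stays positive on $[0,T]$ with probability $\Pi(T)\asymp e^{-3T/16}$.

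The probability in (B1) is at least $\mathbb P[\varphi/m>0]$ and at most $\mathbb P[g_0+\varphi>0]/\mathbb P[g_0\ge a]$, where positivity is required on $[0,m_0]$. Both $\varphi/m$ and $g_0+\varphi$ have a covariance of the form $B(mm')/(1-mm')$. In each case $B$ is smooth on $[0,1]$ and $B\ge1-\eta^2$.

For $\tau<\tau'$, put $u=\tau'-\tau$ and $v=m'-m\le\min(1,u/2)$. The logarithm of the correlation of either process is

$$
-\Lambda(u)+\ln B(mm')-\tfrac12\ln B(m^2)-\tfrac12\ln B(m'^2)=-\Lambda(u)+O(v^2),
$$

because the added term is smooth, symmetric, and zero on the diagonal.

Now $\Lambda'(u)\gtrsim\min(u,1)\ge v$. For a large constant $C_2$, the logarithm of the correlation is therefore at least $-\Lambda(u+C_2v)$. Choose $\tau_0$ so that $C_2v\le u/2$ whenever $\tau\ge\tau_0$. For such $\tau$, the logarithm is also at most $-\Lambda(u-C_2v)$.

These bounds correspond to the stationary process evaluated at the times $\tau\pm C_2m$. With $T=2\operatorname{artanh}m_0$, Slepian's inequality places both positivity probabilities between $\Pi(T+C_2)$ and $\Pi(\max(T-\tau_0-C_2,0))$. Since $e^{-T}\asymp1-m_0$, Eq. (B1) follows.

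Section V A needs (B1) with the level zero replaced by $c\Delta(1-m^2)^{-1/2}$, for $1-m_0\ge1/N$. On this range,

$$
(1-m^2)^{-1/2}\lesssim1+\sum_{k=1}^Nk^{-1/2}m^k .
$$

The change of level can thus be absorbed by shifting $a$ by $O(\Delta)$ and each $g_k$, $k\le N$, by $O(\Delta/\sqrt k)$. The Gaussian shift has norm $O(\Delta\sqrt{\ln N})$. Its likelihood ratio is $1+o(1)$ outside an event of probability $O(N^{-D})$ for every $D$, so (B1) remains valid.
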